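# A Message-Length Threshold for Private Mean Estimation from One Certified Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

A mean can be estimated with $(\varepsilon,\delta)$-differential privacy by letting $n$ clients add noise to their $d$-dimensional inputs and revealing only the sum of the messages that satisfy a public predicate. The predicate has to leave room for noise, and $t$ malicious clients can fill that room with bias. In PRIME, Bangalore, Cheu and Venkitasubramaniam bound the resulting squared error by $\tilde O(t^2d/(\varepsilon^2n^3))$. They also prove a matching lower bound for linear, low-bias post-processing.

We show that, for arbitrary post-processing, the optimal error has a threshold at a message length of about $t^2/n$ bits. We use the ideal model of PRIME: one round, one predicate for all clients, statistical privacy, and malicious clients who do not see honest coins. Let $t\le n/2$ and $\varepsilon<1$.

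- If messages are a polylogarithmic factor shorter than $t^2/n$ bits and $\delta\sqrt{\ln(e/\delta)}\le\varepsilon$, every protocol has squared error $\Omega(\min\{1,t^2/(\varepsilon^2n^3)\})$.
- With $\tilde O(d)$ bits, this term plus the error of a trusted curator is achievable up to logarithmic factors.
- With $\tilde O(d+t^2/n)$ bits, the curator's error is achievable up to a constant factor, provided $t$ is a polylogarithmic factor below $n$.

The lower bound rests on a theorem about finite abelian groups. It implies that $\tilde O(\sqrt{nm}+m)$ malicious clients can reproduce the sum of $n$ honest $m$-bit messages up to a fixed shift, with probability $9/10$.

## 1 Introduction

In *distributed mean estimation* (DME), each of $n$ clients holds a vector in the Euclidean unit ball $\mathcal B^d$, and an output party wants their average. Secure aggregation hides the individual messages. Noise added by the clients makes the sum differentially private (DP). Input certification discards messages that fail a predicate, which limits the influence of malicious clients.

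Bangalore, Cheu and Venkitasubramaniam [2] combine these tools in what they call a *wrapping* $(\mathsf{PRE},P,\mathsf{POST})$. Clients randomize their inputs with $\mathsf{PRE}$, the messages satisfying $P$ are summed, and the output party applies $\mathsf{POST}$. The natural benchmark is a trusted curator running the Gaussian mechanism. With $t$ malicious clients, its mean-squared error is of order

$$\mathsf{Cen}:=\frac{t^2}{n^2}+\frac{d\log(1/\delta)}{\varepsilon^2n^2}.$$

The wrapping of [2] pays an additional $\tilde O(t^2d/(\varepsilon^2n^3))$. Theorem 5.1 of [2] shows that this is needed when $\mathsf{POST}$ is linear and its bias in each coordinate is below its standard deviation.

That argument finds one accepted message with a large effect on the estimate and sends it $t$ times. It does not apply to an output party that looks for outliers or exploits modular arithmetic. Such an output party can be very powerful: when all parties are honest, one secure sum can compute any finite function with statistical security [5]. This leads to our question.

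> *How much error can malicious clients force when the wrapping is arbitrary, and what does it cost to reduce that error to the curator's?*

### 1.1 Our Contributions

Throughout, $1\le t\le n/2$, $0<\varepsilon<1$ and $0<\delta\le1/2$. We write $\lambda=\lceil10\ln(nd/\delta)\rceil$, and $c,C$ denote positive absolute constants. $\mathrm{Err}_t$ is the worst-case mean-squared error under attack by $t$ clients, in the model of Section 2.

Our main result places no structural condition on the wrapping. It restricts only the length of the messages.

**Theorem 1.1 (Lower bound for all wrappings).** *Suppose that $\delta\sqrt{\ln(e/\delta)}\le\varepsilon$, and that the integer $m\ge2$ satisfies $m\log^{3/2}m\le ct^2/n$. Every $(\varepsilon,\delta)$-DP wrapping with $m$-bit messages has*

$$\mathrm{Err}_t\ge c\cdot\min\Big\{1,\frac{t^2}{\varepsilon^2n^3}\Big\}.$$

This is a factor $d$ below the bound for linear post-processing. Nonlinear post-processing can indeed save that factor.

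**Theorem 1.2 (Short messages).** *There is a wrapping with $O(\lambda d)$-bit messages that is $(\varepsilon,\delta)$-DP against $t$ clients and has*

$$\mathrm{Err}_t=O\Big(\frac{t^2}{n^2}+\frac{\lambda\log(1/\delta)}{\varepsilon^2n^2}\Big(d+\frac{t^2}{n}\Big)\Big).$$

Once messages are slightly longer than $d+t^2/n$ bits, the term in Theorem 1.1 disappears.

**Theorem 1.3 (Long messages).** *If $t\le cn/\lambda^4$, there is a wrapping with $O(\lambda^7(d+t^2/n))$-bit messages that is $(\varepsilon,\delta)$-DP against $t$ clients and has $\mathrm{Err}_t=O(\mathsf{Cen})$.*

Together, these theorems determine the optimal error on both sides of the threshold.

**Corollary 1.4.** *Let $\varepsilon\ge1/n$ and $\delta\le1/n^2$. Up to factors polynomial in $\lambda$, the least error of an $m$-bit wrapping that is $(\varepsilon,\delta)$-DP against $t$ clients is*

$$\begin{cases}\min\{1,\ \mathsf{Cen}+t^2/(\varepsilon^2n^3)\}&\text{if } C\lambda d\le m\le ct^2/(\lambda^{3/2}n),\\[2pt] \min\{1,\ \mathsf{Cen}\}&\text{if } m\ge C\lambda^7(d+t^2/n).\end{cases}$$

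The two rates differ when $\varepsilon\ll1/\sqrt n$ and $d\ll t^2/n$, unless the curator's error is already constant. For example, take $d=1$, $t=n^{3/4}$, $\varepsilon=n^{-3/4}$ and $\delta=n^{-2}$. Every wrapping with $c\sqrt n/\log^{3/2}n$ bits has constant error, while $O(\sqrt n\log^7n)$ bits give error $O(\log n/\sqrt n)$. When $\varepsilon\ge1/\sqrt n$ or $d\ge t^2/n$, Theorem 1.2 already matches the curator up to logarithmic factors.

| Result | Post-processing | Message bits | Mean-squared error |
|---|---|---|---|
| Upper bound of [2] | linear | $\tilde O(d)$ | $\tilde O(\mathsf{Cen}+t^2d/(\varepsilon^2n^3))$ |
| Lower bound of [2] | linear, low bias | any | $\Omega(\min\{t^2d/(\varepsilon^2n^3),\ t^2/n\})$ |
| Theorem 1.1 | arbitrary | below $t^2/(n\,\mathrm{polylog})$ | $\Omega(\min\{1,\ t^2/(\varepsilon^2n^3)\})$ |
| Theorem 1.2 | nonlinear | $\tilde O(d)$ | $\tilde O(\mathsf{Cen}+t^2/(\varepsilon^2n^3))$ |
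| Theorem 1.3 ($t\le cn/\lambda^4$) | nonlinear | $\tilde O(d+t^2/n)$ | $O(\mathsf{Cen})$ |

*Table 1: Bounds for wrappings. Both lower bounds require small $\delta$.*

**On the scope of the results.** We count the bits that are summed, and not the cost of proving that $P$ holds. We do not claim that our estimators are unbiased or that our attack is efficient. The lower bound does not cover several rounds, client-specific predicates, noise added by servers, or wrappings that are only computationally private in the ideal model.

### 1.2 Our Techniques

**Simulating many clients with few.** Suppose that $k$ honest clients all hold $0$ or all hold a unit vector. If the adversary could add $k$ honest messages for the opposite input, the two cases would look the same. This familiar symmetry argument ordinarily needs $k\le t$.

We show that $\tilde O(\sqrt{nm}+m)$ clients can produce the sum of up to $n$ honest messages, apart from a fixed shift. If the adversary could also subtract messages, a bound of this kind would follow from estimates of Carne–Varopoulos type [9]. A predicate need not be closed under negation, so we need a one-sided version. We obtain it from an analogue of volumetric spanners [16] for finite abelian groups. Its proof uses the canonical filtration of a lattice [15] and the reverse Minkowski theorem of Regev and Stephens-Davidowitz [21].

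**Privacy makes the shift cheap.** The two cases require different shifts, and the adversary must pay for the difference. Measure distance in the message group by the number of accepted messages needed to get from one point to another. The distance of the aggregate from a fixed point fluctuates by $O(\sqrt n)$. By privacy, one input can therefore change its expectation by only $O(\varepsilon\sqrt n)$. This lets $t$ clients hide a change of about $t/(\varepsilon\sqrt n)$ inputs.

**Noise that wraps around.** Both of our mechanisms use sparse noise, as in [22], and certify its $\ell_1$ norm. Both decode by $\ell_1$ regression, as in [8], over a Kashin subspace [18].

For long messages, we repeat the signal about $R$ times and let the honest noise wrap around the modulus. Each copy is then almost uniform, with a first Fourier coefficient of order $1/\sqrt R$. The $R$ copies together leak about as much as a single unwrapped copy. However, the adversary must now shift a constant fraction of them to move their average phase appreciably. A client's $\ell_1$ budget is about $\sqrt{R/n}$ full turns, so $t$ clients fail once $R\gg t^2/n$. We recover the sum with the multi-scale schedule of robust phase estimation [17, 19].

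Appendix B discusses further related work.

## 2 Security Definition

We use the ideal certified-aggregation functionality and the manipulation game of [2]. A wrapping $\Pi$ over a finite abelian group $G$ consists of a randomized map $\mathsf{PRE}:\mathcal B^d\to G$, a predicate $P:G\to\{0,1\}$, and a possibly randomized map $\mathsf{POST}:G\to\mathbb R^d$. It has *$m$-bit messages* if $|G|\le2^m$. Our constructions use $G=\mathbb F_q^D$, as in [2].

An *attack* $K$ consists of a set $\mathcal C$ of at most $t$ clients and a joint distribution for their messages $Y_i$. Each honest client $i\in\mathcal H=[n]\setminus\mathcal C$ sends $Y_i=\mathsf{PRE}(X_i)$, using coins independent of everything else. The *contribution* of client $i$ is $P(Y_i)Y_i$, and the output is $\Pi^K(X)=\mathsf{POST}(\sum_iP(Y_i)Y_i)$.

**Definition 2.1 (Error).** With $\mu=\frac1n\sum_iX_i$, let $\mathrm{Err}_t=\sup_{X,K}\mathbb E\|\Pi^K(X)-\mu\|_2^2$.

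**Definition 2.2 (Privacy).** A wrapping is *$(\varepsilon,\delta)$-DP against $t$ clients* if, for every set of at least $n-t$ honest clients, the sum of their contributions is $(\varepsilon,\delta)$-DP under replacement of one input. It is *$(\varepsilon,\delta)$-DP* if this holds for the set of all $n$ clients.

The upper bounds achieve the first notion, and the lower bound assumes only the second. We write $\log$ for $\log_2$. The results we quote are stated in Appendix A.

## 3 Differentially-Private Distributed Mean Estimation

### 3.1 Building Blocks: Sparse Noise and Robust Decoding

Let $U\in\mathbb R^{2d\times d}$ and $\kappa$ be as in Fact A.1, and let $g=\lceil e^\lambda\rceil$. Both mechanisms follow one template. Its parameters are a prime $q$, a linear map $\mathsf{Enc}:\mathbb Z^{2d}\to\mathbb Z^D$, a positive integer $b$, and a probability $p\ge\min\{1,\lambda/D\}$. Put

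$$\tau=\sqrt{3pDb\,(3pD+\lambda)}.$$

1. **Pre-processing.** Round each entry of $gUX_i$ toward zero to obtain $W_i$. Sample $\eta_i\in\mathbb Z^D$ with independent entries. Each entry is *active* with probability $p$, in which case it has law $\mathbf{Bin}(2b,1/2)-b$, and is zero otherwise. If $\|\eta_i\|_1>\tau$, reset $\eta_i$ to zero. Send $\mathsf{Enc}(W_i)+\eta_i\bmod q$.
2. **Predicate.** Accept $Y$ if $Y=\mathsf{Enc}(W)+\eta\bmod q$ for some integer vectors with $\|W\|_2\le g$ and $\|\eta\|_1\le\tau$. An honest client always holds such a witness.
3. **Post-processing.** Compute a vector $\hat z\in\mathbb R^{2d}$ from the aggregate, as specified below. Find $x$ minimizing $\|\hat z/(ng)-Ux\|_1$, and output its projection $\hat\mu$ onto $\mathcal B^d$.

**Lemma 3.1.** *The probability that some honest client resets its noise is at most $\min\{\delta/32,1/n^2\}$.*

We may therefore analyze the *untruncated* execution, in which honest messages are added with no reset and no test. Since $\|\hat\mu-\mu\|_2\le2$, this changes the error by at most $4/n^2$. For privacy, we use that a mechanism within statistical distance $\delta/8$ of an $(\varepsilon,\delta/2)$-DP mechanism on every input is $(\varepsilon,\delta)$-DP.

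For accuracy, condition on the malicious messages. Choose a witness $(W_i,\eta_i)$ for each accepted one, and take both vectors to be zero for each rejected one. The aggregate is

$$y=\mathsf{Enc}(z)+a+N\bmod q,\qquad z=\sum_{i=1}^nW_i,\quad a=\sum_{i\in\mathcal C}\eta_i,\quad N=\sum_{i\in\mathcal H}\eta_i.\tag{1}$$

Here $z$ and $a$ are fixed, with $\|z\|_2\le ng$ and $\|a\|_1\le t\tau$. The entries of $N$ are independent.

**Lemma 3.2 (Decoding).** *For every $B\subseteq[2d]$ with $|B|\le\kappa^2d/8$,*

$$\|\hat\mu-\mu\|_2\le\frac4\kappa\Big(\frac{3t}{n}+\frac{\|(\hat z-z)_{B^c}\|_1}{ng\sqrt{2d}}\Big).$$

The lemmas of this section are proved in Appendix C.

### 3.2 Sparse Binomial Mechanism for Short Messages

*Proof of Theorem 1.2.* We may assume $\varepsilon\ge1/n$, since otherwise sending nothing and outputting zero meets the bound. Let $D=2d$, let $\mathsf{Enc}$ be the identity, and set

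$$p=\min\Big\{1,\max\Big\{\frac\lambda D,\frac{16\lambda}n\Big\}\Big\},\qquad b=\Big\lceil\frac{64g^2\ln(5/\delta)}{\varepsilon^2pn}\Big\rceil.$$

Let $q$ be the least prime above $2n(g+\tau+b)$, so that $\log q=O(\lambda)$. Lift $y$ to the vector $\hat z$ with entries in $(-q/2,q/2)$. Then $\hat z=z+a+N$.

*Privacy.* At least $n/2$ clients are honest. By a Chernoff bound, a given coordinate has at least $pn/4$ active honest clients except with probability $e^{-\lambda}$. (This is certain if $p=1$.) Condition on an activity pattern in which this holds for all coordinates. The pattern is independent of the data.

The entries of $N$ are then independent centered binomials, each with variance at least $pnb/8\ge8g^2\ln(5/\delta)/\varepsilon^2$. By Fact A.3, each is within statistical distance $2/g$ of a rounded Gaussian. The honest part of $z$ is an integer vector with sensitivity $2g$. With rounded Gaussian noise, it is $(\varepsilon,\delta/2)$-DP by Fact A.2 and post-processing. The statistical distances, including that of Lemma 3.1, total at most $\delta/32+6de^{-\lambda}\le\delta/8$.

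*Accuracy.* We have

$$\frac{\|a\|_1^2}{2d}\le3t^2pb\,(3pD+\lambda),\qquad\frac{\mathbb E\|N\|_1^2}{2d}\le\mathbb E\|N\|_2^2\le dnpb.$$

Moreover, $pb=O(g^2\log(1/\delta)/(\varepsilon^2n))$ and $pD=O(\lambda(1+d/n))$. Lemma 3.2 with $B=\emptyset$ gives

$$\mathrm{Err}_t=O\Big(\frac{t^2}{n^2}+\frac{\log(1/\delta)}{\varepsilon^2n^2}\Big(d+\frac{\lambda t^2}{n}+\frac{\lambda t^2d}{n^2}\Big)\Big).$$

The theorem follows because $t\le n$. ∎

### 3.3 Modular Binomial Mechanism for Long Messages

Assume $t\le cn/\lambda^4$. We fix large constants $C_1,C_2$ and then take $c$ small. Let $q$ be a prime in $[8ng,16ng]$, and put

$$L=\Big\lfloor\log\frac{\varepsilon n}{C_1\sqrt{\ln(2/\delta)}}\Big\rfloor,\qquad R=\Big\lceil C_2\lambda^4\Big(1+\frac{t^2}{nd}\Big)\Big\rceil,\qquad\rho=\frac{16}{\sqrt R}.$$

If $L<0$, then $\mathsf{Cen}=\Omega(1)$ and the zero output suffices. So assume $L\ge0$.

Message coordinates are triples $(j,\ell,r)$ with $j\in[2d]$, $0\le\ell\le L$ and $1\le r\le R_\ell:=(L-\ell+1)R$. Define

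$$\mathsf{Enc}(W)_{j\ell r}=2^\ell W_j.$$

Thus $D=dR(L+1)(L+2)\le dR\lambda^2$, and a message has $D\log q=O(\lambda^7(d+t^2/n))$ bits. Write $\mathrm e(x)=e^{2\pi ix}$.

**Lemma 3.3 (Modular noise).** *There are $b\ge1$ and $p\in[\lambda/D,1]$ with the following properties. For $n-t\le h\le n$, let $\nu$ be the law modulo $q$ of one entry of $N$ when $h$ clients are honest.*

1. *The number $\rho_h:=\mathbb E_{x\sim\nu}\,\mathrm e(x/q)$ is real and lies in $[\rho,2\rho]$.*
2. *For all integers $x,u$, we have $|\ln\nu(x+u)-\ln\nu(x)|\le32\pi\rho|u|/q$.*
3. *The adversary's budget satisfies $t\tau\le\kappa^2qdR/(64\pi)$.*

The output party computes

$$M_{j\ell}=\frac1{R_\ell}\sum_{r=1}^{R_\ell}\mathrm e(y_{j\ell r}/q).$$

It sets $\hat\theta_{j,-1}=0$. For $\ell=0,\dots,L$, it lets $\hat\theta_{j\ell}$ be a real number closest to $\hat\theta_{j,\ell-1}$ subject to $\mathrm e(2^\ell\hat\theta_{j\ell})=M_{j\ell}/|M_{j\ell}|$, reading $0/0$ as $1$. Finally, it sets $\hat z_j=q\hat\theta_{jL}$.

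*Proof of Theorem 1.3. Privacy.* Replacing one honest input changes the honest part of $z$ by a vector $\Delta$ with $\|\Delta\|_2\le2g$. By Lemma 3.3(2), coordinate $(j,\ell,r)$ has privacy loss at most $\varepsilon_{j\ell r}=32\pi\rho2^\ell|\Delta_j|/q$. Since $\sum_\ell R_\ell4^\ell\le2R\cdot4^L$, $R\rho^2=256$ and $g/q\le1/(8n)$,

$$\sum_{j,\ell,r}\varepsilon_{j\ell r}^2=O(4^L/n^2)\le\frac{\varepsilon^2}{8\ln(2/\delta)}$$

for large $C_1$. By Fact A.4, the untruncated honest sum is $(\varepsilon,\delta/2)$-DP. Lemma 3.1 accounts for truncation.

*Accuracy.* Let $B$ be the set of $j$ with $\sum_{\ell,r}|a_{j\ell r}|>qR/(8\pi)$. By Lemma 3.3(3), $|B|\le\kappa^2d/8$.

Fix $j\notin B$ and put $\theta=z_j/q\in[-1/8,1/8]$. By (1),

$$\mathbb EM_{j\ell}=\rho_h\,\mathrm e(2^\ell\theta)\cdot\frac1{R_\ell}\sum_r\mathrm e(a_{j\ell r}/q).$$

The last factor is within $1/4$ of $1$, because $j\notin B$.

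Say that level $\ell$ *succeeds* if $|M_{j\ell}-\mathbb EM_{j\ell}|\le\rho_h/4$. Hoeffding's inequality for the real and imaginary parts bounds the probability of failure by

$$4e^{-R_\ell\rho_h^2/64}\le4e^{-4(L-\ell+1)}.$$

On success, $|M_{j\ell}/\rho_h-\mathrm e(2^\ell\theta)|\le1/2$, so the phase is correct to within $1/12$ of a turn.

We claim that $|\hat\theta_{j\ell}-\theta|\le2^{-\ell}/12$ if levels $0,\dots,\ell$ succeed. This holds for $\ell=-1$. For the induction step, some candidate at level $\ell$ lies within $2^{-\ell}/12$ of $\theta$, and hence within $2^{-\ell}/4$ of $\hat\theta_{j,\ell-1}$. Candidates are $2^{-\ell}$ apart, so this one is chosen.

If the first failure occurs at level $\ell$, then

$$|\hat\theta_{jL}-\theta|\le2^{-\ell}/6+\sum_{k\ge\ell}2^{-k-1}\le2^{1-\ell}.$$

Consequently,

$$\mathbb E(\hat\theta_{jL}-\theta)^2\le4^{-L}+\sum_{\ell=0}^L4^{2-\ell}e^{-4(L-\ell+1)}=O(4^{-L}).$$

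By Cauchy–Schwarz, $\mathbb E\|(\hat z-z)_{B^c}\|_1^2/(2d)=O(dq^24^{-L})$. As $q\le16ng$, Lemma 3.2 gives $\mathrm{Err}_t=O(t^2/n^2+d4^{-L})=O(\mathsf{Cen})$. ∎

## 4 Simulating Honest Clients under Input Certification

In this section, $G$ is an abelian group with $|G|\le2^m$ and $m\ge2$, and $S\subseteq G$ contains $0$. We write $kS$ for the set of sums of $k$ elements of $S$, with repetition allowed. These sets increase with $k$.

**Theorem 4.1 (Simulation).** *Let $t_0=\lceil C(\sqrt{nm\log m}+m\log^{3/2}m)\rceil$, for a suitable constant $C\ge1$. If $A$ is a sum of at most $n$ independent $S$-valued random variables, there is a fixed $\zeta\in G$ such that $\mathbb P[A+\zeta\in t_0S]\ge9/10$.*

The proof assigns short real coordinates to the elements of $S$. These coordinates respect addition up to an error that does not grow with the number of summands.

**Lemma 4.2 (Spanners for finite abelian groups).** *There are a set $T\subseteq S$ with $|T|\le2m$ and vectors $v(s)\in\mathbb R^T$ with $\|v(s)\|_2\le1$, for $s\in S$, with the following property. For every finite sequence $(s_i)$ in $S$, there is $k^*\in\mathbb Z^T$ such that*

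$$\sum_{u\in T}k^*_u\,u=\sum_is_i\qquad\text{and}\qquad\Big\|k^*-\sum_iv(s_i)\Big\|_\infty\le\omega,$$

*where $\omega=40(\log(2m)+2)\sqrt{\ln(12m)}$.*

Appendix D proves this lemma.

*Proof of Theorem 4.1.* Write $A=\sum_iY_i$, and let $k^*$ be given by Lemma 4.2 for the sequence $(Y_i)$. For $u\in T$, put

$$\alpha_u=\sum_i\mathbb E\,v(Y_i)_u,\qquad\sigma_u^2=\sum_i\mathbb E\,v(Y_i)_u^2.$$

Then $\sum_u\sigma_u^2\le n$, so $\sum_u\sigma_u\le\sqrt{2mn}$.

Let $x=\ln(40m)$ and $r_u=\sigma_u\sqrt{2x}+2x+\omega$. By Bernstein's inequality, $|k^*_u-\alpha_u|\le r_u$ except with probability $2e^{-x}=1/(20m)$. Hence this holds for all $u\in T$ with probability at least $9/10$.

Set $\zeta=-\sum_u\lceil\alpha_u-r_u\rceil u$. On the event above,

$$A+\zeta=\sum_{u\in T}\big(k^*_u-\lceil\alpha_u-r_u\rceil\big)u$$

has nonnegative integer coefficients. Their total is at most $2\sum_ur_u\le4\sqrt{mnx}+4m(2x+\omega)\le t_0$. ∎

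## 5 A Lower Bound for Arbitrary Wrapped DP DME

Fix an $(\varepsilon,\delta)$-DP wrapping, and let $S=P^{-1}(1)\cup\{0\}$. Every contribution lies in $S$, and $t$ malicious clients can jointly contribute any element of $tS$. We may assume that $S$ generates $G$. Define

$$\|z\|_S=\min\{k\ge0:z\in kS-kS\}.$$

This function is symmetric and subadditive, and $\|s-s'\|_S\le1$ for all $s,s'\in S$.

**Lemma 5.1.** *Suppose $\delta\sqrt{\ln(e/\delta)}\le\varepsilon$. Let $Z,Z'$ be the aggregates of honest executions on neighboring inputs. For every $\zeta\in G$,*

$$\mathbb E\|Z'+\zeta\|_S-\mathbb E\|Z+\zeta\|_S\le7\varepsilon\sqrt n.$$

The proof is in Appendix D.

*Proof of Theorem 1.1.* Let $t_0$ be as in Theorem 4.1. For small $c$, the hypothesis on $m$ gives $\sqrt n\le t_0\le t/14$. Put

$$k=\min\Big\{n-t,\Big\lfloor\frac{t}{14\varepsilon\sqrt n}\Big\rfloor\Big\}\ge\min\Big\{\frac n2,\frac t{28\varepsilon\sqrt n}\Big\}.$$

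In the input $X^{(j)}$, the first $j$ clients hold the unit vector $e_1$ and the others hold $0$. Let $Z_j$ be the aggregate of an honest execution on $X^{(j)}$.

Let $A_0$ and $A_1$ be the total contributions of the first $k$ clients when they hold $0$ and $e_1$, respectively. Let $A_2$ be the total contribution of the remaining clients on input $0$. Take these three variables independent. Then $Z_0$ is distributed as $A_0+A_2$, and $Z_k$ as $A_1+A_2$. Theorem 4.1 provides $\zeta_0,\zeta_1,\zeta_2$ with

$$\mathbb P[A_i+\zeta_i\in t_0S]\ge9/10\qquad(i=0,1,2).\tag{2}$$

*Step 1: the shifts are close.* Let $f(z)=\|z+\zeta_0+\zeta_2\|_S$. By (2), each of the inequalities

$$f(Z_0)\le2t_0,\qquad f(Z_k)\ge\|\zeta_0-\zeta_1\|_S-2t_0$$

holds with probability at least $4/5$. By Fact A.5 and Chebyshev's inequality, $f(Z_j)$ is within $\sqrt n$ of its mean with probability at least $3/4$. Therefore

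$$\|\zeta_0-\zeta_1\|_S\le4t_0+2\sqrt n+\mathbb Ef(Z_k)-\mathbb Ef(Z_0).$$

Applying Lemma 5.1 $k$ times bounds the last difference by $7k\varepsilon\sqrt n\le t/2$. Thus $\|\zeta_0-\zeta_1\|_S\le6t_0+t/2\le t-t_0$. So there are $a_0,a_1\in(t-t_0)S$ with

$$a_0+\zeta_1=a_1+\zeta_0.\tag{3}$$

*Step 2: the attacks.* Corrupt the last $t$ clients, none of whom is among the first $k$.

- On input $X^{(0)}$, they sample their own copy of $A_1$ and contribute $a_0+(A_1+\zeta_1)$.
- On input $X^{(k)}$, they sample their own copy of $A_0$ and contribute $a_1+(A_0+\zeta_0)$.

These contributions lie in $tS$ whenever the term in parentheses lies in $t_0S$. Otherwise the corrupted clients contribute zero.

Couple the two executions by using the same $A_0$ and $A_1$ in both. Also use the same coins for the other honest clients and for $\mathsf{POST}$. By (2) and (3), the aggregates are equal with probability at least $4/5$, and then so are the outputs.

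The two means are at distance $k/n$. A common output therefore has squared errors summing to at least $k^2/(2n^2)$. Hence one of the two executions has mean-squared error at least $k^2/(5n^2)$, which proves the theorem. ∎

**Remark 5.2.** The proof allows each client its own $\mathsf{PRE}$. If honest messages always satisfy $P$, it also works with $S=P^{-1}(1)-s_0$ for any accepted $s_0$, after translating all messages by $-s_0$. The attack then sends only accepted messages, so revealing which clients were accepted does not help.

*Proof of Corollary 1.4.* Two inputs that differ only on the corrupted clients give $\mathrm{Err}_t\ge t^2/(4n^2)$. Fact A.8 supplies the other term of $\mathsf{Cen}$, up to a factor $O(\lambda)$. The assumptions imply $\delta\sqrt{\ln(e/\delta)}\le\varepsilon$.

In the first range of $m$, we have $\log m\le\lambda$, so Theorems 1.1 and 1.2 apply. In the second range, Theorem 1.3 applies if $t\le cn/\lambda^4$. For larger $t$, we have $\mathsf{Cen}=\Omega(\lambda^{-8})$, and the zero output suffices. That output also gives the upper bound $1$ in both ranges. ∎

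## A Preliminaries

Two distributions are $(\varepsilon,\delta)$-close if the probability of any event under either one is at most $e^\varepsilon$ times its probability under the other, plus $\delta$. A mechanism is $(\varepsilon,\delta)$-DP if neighboring inputs give $(\varepsilon,\delta)$-close outputs.

**Fact A.1** ([18]). There is an absolute constant $\kappa\in(0,1)$ such that, for every $d$, some $U\in\mathbb R^{2d\times d}$ with orthonormal columns satisfies $\|Ux\|_1\ge\kappa\sqrt{2d}\,\|x\|_2$ for all $x$.

**Fact A.2** ([14]). For $\varepsilon,\delta'\in(0,1)$, a function of $\ell_2$ sensitivity $\Delta$ becomes $(\varepsilon,\delta')$-DP when each coordinate receives independent Gaussian noise of variance greater than $2\Delta^2\ln(1.25/\delta')/\varepsilon^2$.

**Fact A.3** ([10, Chapter 7]). A binomial variable of variance $\sigma^2$ is within statistical distance $7.6/\sigma$ of the Gaussian with the same mean and variance, rounded to the nearest integer.

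**Fact A.4** ([7]). Suppose the $i$-th factors of two product distributions have log-likelihood ratio at most $\varepsilon_i$ in absolute value. With $\xi=\frac12\sum_i\varepsilon_i^2$, the products are $(\xi+2\sqrt{\xi\ln(1/\delta')},\delta')$-close for every $\delta'\in(0,1)$.

**Fact A.5** ([20]). Let $F$ be a function of $n$ independent variables that changes by at most $1$ when one variable changes. Then $\mathrm{Var}\,F\le n/4$, and each tail of $F-\mathbb EF$ beyond $u\ge0$ has probability at most $e^{-2u^2/n}$.

The determinant of a lattice is its covolume in its real span, with $\det\{0\}=1$.

**Fact A.6** (see [15, 21]). Sublattices $\Gamma,\Gamma_0$ of a common lattice satisfy $\det(\Gamma\cap\Gamma_0)\det(\Gamma+\Gamma_0)\le\det\Gamma\,\det\Gamma_0$.

**Fact A.7** (Reverse Minkowski theorem [21]). Suppose every sublattice of a rank-$r$ lattice $\mathcal L$ has determinant at least $1$. Then $\sum_{y\in\mathcal L}e^{-\pi w^2\|y\|_2^2}\le3/2$ for all $w\ge10(\log r+2)$.

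**Fact A.8** ([3, Lemma 5.1]). For $\delta=o(1/n)$, every $(\varepsilon,\delta)$-DP estimator of the mean of $n$ points in $\mathcal B^d$ has worst-case mean-squared error $\Omega(\min\{1,d/(\varepsilon^2n^2)\})$.

## B Related Work

**Manipulation attacks.** The closest work is [2], whose model we use. Cheu, Smith and Ullman [12] give attacks on arbitrary locally private protocols. Their argument uses the privacy of each individual message, which a wrapping does not have. In the shuffle model, Asi et al. [1] give attacks on additive protocols, and Wang et al. [24] design defenses against poisoning. We know of no earlier bound on the extra manipulation error of wrappings with arbitrary post-processing.

**Communication.** Chen et al. [11] study the message length needed for curator-level accuracy under secure aggregation with honest clients, where $\tilde O(d)$ bits suffice. The term $t^2/n$ has no counterpart there. Bonawitz et al. [6] model modular aggregates by wrapped normal distributions in order to tune quantization. We use wrap-around deliberately, to gain privacy and robustness together.

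**Other sources of noise.** Parties can also sample noise by an interactive protocol [13], or servers can add it and check one another, as in ViSA [23]. These approaches go beyond a single certified sum. Statistical additive randomized encodings [5] realize central mechanisms from a single sum when parties follow the protocol. Theorem 1.1 limits how short such encodings can be if they are to remain accurate against malicious clients under a common predicate.

**Sparsification in abelian groups.** Basu et al. [4] show that $O(\log|G|)$ weighted generators approximate the Laplacian of any abelian Cayley graph. Lemma 4.2 selects a similar number of generators for a different purpose: it represents every sum exactly, with control of each coefficient.

## C Proofs for the Mechanisms

*Proof of Lemma 3.1.* If $p<1$, a client has more than $3pD$ active entries with probability at most $(e^2/27)^{pD}\le e^{-\lambda}$. If $p=1$, this cannot happen.

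Given $k\le3pD$ active entries, $\|\eta_i\|_1$ is the maximum of $2^k$ signed sums. Each is a sum of $2bk$ independent uniform $\pm1/2$ variables. By Hoeffding's inequality, the maximum exceeds $\tau$ with probability at most $2^ke^{-\tau^2/(bk)}\le e^{-\lambda}$. A union bound over the clients gives $2ne^{-\lambda}\le\min\{\delta/32,1/n^2\}$. ∎

*Proof of Lemma 3.2.* Let $x$ be the minimizer. Put $\Delta=x-\mu$ and $w=\hat z/(ng)-U\mu$. By minimality and the triangle inequality,

$$\|w\|_1\ge\|w-U\Delta\|_1\ge\|w_B\|_1-\|(U\Delta)_B\|_1+\|(U\Delta)_{B^c}\|_1-\|w_{B^c}\|_1.$$

Also $\|(U\Delta)_B\|_1\le\sqrt{|B|}\,\|\Delta\|_2\le\frac\kappa4\sqrt{2d}\,\|\Delta\|_2$. Hence

$$2\|w_{B^c}\|_1\ge\|U\Delta\|_1-2\|(U\Delta)_B\|_1\ge\tfrac\kappa2\sqrt{2d}\,\|\Delta\|_2.$$

The distance $\|W_i-gUX_i\|_2$ is at most $\sqrt{2d}$ for an honest client and at most $2g$ for a malicious one. So $\|z/(ng)-U\mu\|_2\le\sqrt{2d}/g+2t/n\le3t/n$, which gives

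$$\|w_{B^c}\|_1\le\frac{3t\sqrt{2d}}n+\frac{\|(\hat z-z)_{B^c}\|_1}{ng}.$$

Combining the last two displays bounds $\|\Delta\|_2$ as claimed. Projection onto $\mathcal B^d$ does not increase the distance to $\mu$. ∎

*Proof of Lemma 3.3.* Let $H=\ln(1/\rho)$ and $J=\lceil\ln q\rceil+1\le3\lambda$. Since $t\ge1$, we have $\lambda^4\le cn$. For large $C_2$ and then small $c$, it follows that $\rho\le1/16$, $R\le n^2$ and $2\le H\le\lambda$. Define

$$\beta_0=\min\Big\{\frac1{2J},\frac{HD}{2n\lambda}\Big\},\qquad\beta_1=-2\ln\cos\frac\pi q,$$

$$b=\lfloor\beta_0/\beta_1\rfloor,\qquad\beta=b\beta_1,\qquad p=\frac{1-\rho^{1/n}}{1-e^{-\beta}}.$$

We have $\beta_0\ge1/n$ and $\pi^2/q^2\le\beta_1\le20/q^2$. So $b\ge1$ and $\beta_0/2\le\beta\le\beta_0$. The bounds $x/2\le1-e^{-x}\le x$ on $[0,1]$ give $H/(2n\beta)\le p\le2H/(n\beta)$. Therefore

$$\frac\lambda D\le p\le\max\Big\{\frac{24\lambda^2}n,\frac{8\lambda}D\Big\}\le1,\qquad p\beta\le\frac{2\lambda}n.\tag{4}$$

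*Part 1.* For $|k|<q/2$, the $k$-th Fourier coefficient of $\nu$ is $\phi(k)^h$, where

$$\phi(k)=1-p\big(1-\cos^{2b}(\pi k/q)\big).$$

The choice of $p$ gives $\phi(1)=\rho^{1/n}$. Thus $\rho_h=\rho^{h/n}$, which lies between $\rho$ and $\rho e^{Ht/n}\le2\rho$.

*Part 2.* The function $-\ln(\cos x)/x^2$ increases on $(0,\pi/2)$. For $2\le k\le J$, we have $\beta k\le1/2$, and so

$$\cos^{2b}(\pi k/q)\le e^{-\beta k^2}\le e^{-2\beta k}\le1-\beta k.$$

Hence $\phi(k)\le1-kp(1-e^{-\beta})\le\phi(1)^k$. The function $\phi$ is nonnegative, even, and decreasing on $[0,q/2]$. Since $\rho_h\le1/8$ and $q^28^{1-J}\le1$,

$$\sum_{0<|k|<q/2}|k|\,\phi(k)^h\le\frac{2\rho_h}{(1-\rho_h)^2}+q^2\rho_h^J\le4\rho_h\le\frac12.$$

Fourier inversion now gives $q\nu(x)\ge1/2$ and $|q\nu(x+u)-q\nu(x)|\le8\pi\rho_h|u|/q$. The natural logarithm is $2$-Lipschitz on $[1/2,\infty)$ and $\rho_h\le2\rho$, which proves the claim.

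*Part 3.* Since $pD\ge\lambda$ and $b\le\beta q^2/\pi^2$, we have $\tau\le\sqrt{12}\,pD\sqrt b\le2qD\sqrt{p\cdot p\beta}$. By (4) and $D\le dR\lambda^2$,

$$\frac{t\tau}{qdR}=O\Big(\frac{t\lambda^{7/2}}n+\frac{t\lambda^2}{\sqrt{ndR}}\Big)=O\big(c+C_2^{-1/2}\big).$$

This is at most $\kappa^2/(64\pi)$ for large $C_2$ and small $c$. ∎

## D Proofs for the Lower Bound

*Proof of Lemma 4.2.* For $T\subseteq S$, let

$$\Lambda_T=\Big\{k\in\mathbb Z^T:\sum_{u\in T}k_uu=0\Big\}.$$

This lattice has full rank and determinant at most $|G|\le2^m$. For a sublattice $\Gamma\subseteq\Lambda_T$ and $j\in\{1,2\}$, define

$$\Phi_j(T,\Gamma)=\log\det\Gamma+j\,(|T|-\operatorname{rank}\Gamma),\qquad\Phi(T)=\min_\Gamma\Phi_1(T,\Gamma).$$

Minima over $\Gamma$ are attained because $(\det\Gamma)^2$ is a positive integer. We have $\Phi(\emptyset)=0$, and taking $\Gamma=\Lambda_T$ shows that $\Phi(T)\le m$.

Choose $T$ to maximize $\Phi(T)-|T|/2$. Then $|T|\le2m$, and

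$$\Phi(T\cup\{s\})\le\Phi(T)+\tfrac12\qquad\text{for all }s\in S\setminus T.\tag{5}$$

From now on, let $\Gamma$ minimize $\Phi_2(T,\cdot)$, and let $V$ be its real span.

*Claim 1. Every $s\in S$ equals $\sum_uk(s)_u\,u$ for some $k(s)\in\mathbb Z^T$ at Euclidean distance at most $1$ from $V$.*

For $s\in T$, use the corresponding unit vector. Otherwise, let $\Gamma'$ attain $\Phi(T\cup\{s\})$. Let $\Gamma_0$ consist of the vectors of $\Gamma'$ whose $s$-coordinate is zero, viewed as a sublattice of $\Lambda_T$. If $\Gamma_0=\Gamma'$, then $\Phi(T\cup\{s\})=\Phi_1(T,\Gamma_0)+1\ge\Phi(T)+1$, contradicting (5).

So $\Gamma'=\Gamma_0\oplus\mathbb Z(-k,a)$ for some $k\in\mathbb Z^T$ and some integer $a\ge1$. Let $\Delta$ be the distance from $k$ to the span of $\Gamma_0$. Then $\det\Gamma'=\sqrt{a^2+\Delta^2}\,\det\Gamma_0$, and (5) becomes

$$\Phi_1(T,\Gamma_0)+\tfrac12\log(a^2+\Delta^2)\le\Phi(T)+\tfrac12.\tag{6}$$

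Since $\Phi_1(T,\Gamma_0)\ge\Phi(T)$, we get $a^2+\Delta^2\le2$. Thus $a=1$ and $\Delta\le1$. In particular, $s=\sum_uk_uu$.

It remains to show that $\Gamma_0\subseteq V$. Put

$$r=\operatorname{rank}(\Gamma+\Gamma_0)-\operatorname{rank}\Gamma=\operatorname{rank}\Gamma_0-\operatorname{rank}(\Gamma\cap\Gamma_0).$$

Then

$$2r\le\log\frac{\det(\Gamma+\Gamma_0)}{\det\Gamma}\le\log\frac{\det\Gamma_0}{\det(\Gamma\cap\Gamma_0)}\le r+\frac12.$$

The first inequality is the minimality of $\Gamma$, and the second is Fact A.6. The third holds because (6) implies $\Phi_1(T,\Gamma_0)\le\Phi_1(T,\Gamma\cap\Gamma_0)+1/2$. As $r$ is a nonnegative integer, $r=0$. This proves Claim 1.

*Claim 2. Every $x\in V$ is within $\ell_\infty$ distance $\omega$ of $\Gamma$.*

Assume $\Gamma\ne\{0\}$, and let $\Gamma^*\subset V$ be the dual lattice. Let $\mathcal M\subseteq\Gamma^*$ be a primitive sublattice of rank $r$. Then $\Gamma_1=\Gamma\cap\mathcal M^\perp$ has corank $r$ in $\Gamma$, and $\det\mathcal M=\det\Gamma_1/\det\Gamma$. The minimality of $\Gamma$ gives $\det\mathcal M\ge4^{-r}$. Non-primitive sublattices have larger determinants than their primitive closures.

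So Fact A.7 applies to $4\Gamma^*$. With $w=40(\log(2m)+2)$, it gives

$$\sum_{y\in\Gamma^*\setminus\{0\}}e^{-\pi w^2\|y\|_2^2}\le\frac12.$$

By Poisson summation, the function $\psi(x)=\sum_{\gamma\in\Gamma}e^{-\pi\|x+\gamma\|_2^2/w^2}$ varies by a factor of at most $3$ on $V$.

Sample $\xi\in x+\Gamma$ with probability proportional to $e^{-\pi\|\xi\|_2^2/w^2}$. Completing the square shows that, for every $y\in V$,

$$\mathbb E\,e^{2\pi\langle\xi,y\rangle/w}=e^{\pi\|y\|_2^2}\,\frac{\psi(x-wy)}{\psi(x)}\le3e^{\pi\|y\|_2^2}.$$

Let $\alpha=\sqrt{\ln(12m)}$, and take $y$ to be $\pm\alpha$ times the projection of the $u$-th unit vector onto $V$. Markov's inequality gives $\mathbb P[|\xi_u|>\alpha w]\le6e^{-\pi\alpha^2}$. These probabilities sum to less than $1$ over the at most $2m$ coordinates. So some $\xi\in x+\Gamma$ has $\|\xi\|_\infty\le\alpha w=\omega$, which proves Claim 2.

To finish, let $v(s)$ be the component of $k(s)$ orthogonal to $V$. By Claim 1, $\|v(s)\|_2\le1$. Given $(s_i)$, Claim 2 provides $\gamma\in\Gamma$ within $\ell_\infty$ distance $\omega$ of $\sum_i(k(s_i)-v(s_i))\in V$. Since $\gamma\in\Lambda_T$, the vector $k^*=\sum_ik(s_i)-\gamma$ has both required properties. ∎

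*Proof of Lemma 5.1.* Put

$$F=\|Z+\zeta\|_S-\mathbb E\|Z+\zeta\|_S,\qquad F'=\|Z'+\zeta\|_S-\mathbb E\|Z+\zeta\|_S.$$

Changing one contribution changes either variable by at most $1$. Hence Fact A.5 applies to both, and $|\mathbb EF'|\le1$. In particular, $\mathbb E|F|\le\sqrt n/2$. For $u\ge0$, both $\mathbb P[F'>u]$ and $\mathbb P[F<-u]$ are at most $Q(u):=e^{-2\max\{u-1,0\}^2/n}$.

The variables $F$ and $F'$ are the same function of $Z$ and $Z'$. Privacy and the tail bounds therefore give

$$\mathbb P[F'>u]-\mathbb P[F>u]\le(e^\varepsilon-1)\,\mathbb P[F>u]+\min\{\delta,Q(u)\},$$

$$\mathbb P[F<-u]-\mathbb P[F'<-u]\le(1-e^{-\varepsilon})\,\mathbb P[F<-u]+\min\{\delta,Q(u)\}.$$

Add these inequalities and integrate over $u\ge0$. The left side integrates to $\mathbb EF'-\mathbb EF=\mathbb EF'$. Splitting at $u=1+\sqrt{n\ln(1/\delta)/2}$ shows that

$$\int_0^\infty\min\{\delta,Q(u)\}\,du\le\delta\Big(1+\sqrt{n\ln(1/\delta)/2}+\sqrt n\Big)\le3\delta\sqrt{n\ln(e/\delta)}.$$

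Since $1-e^{-\varepsilon}\le e^\varepsilon-1\le2\varepsilon$, we conclude that

$$\mathbb EF'\le\varepsilon\sqrt n+6\delta\sqrt{n\ln(e/\delta)}\le7\varepsilon\sqrt n.\qquad∎$$
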